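\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\gM}{\mathfrak{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Init}{\mathit{Init}}
\newcommand{\Bad}{\mathit{Bad}}
\newcommand{\pR}{\mathsf{R}}
\newcommand{\pIn}{\mathsf{In}}
\newcommand{\pP}{\mathsf{P}}
\newcommand{\pInit}{\mathsf{Init}}
\newcommand{\pBad}{\mathsf{Bad}}
\newcommand{\pTrans}{\mathsf{Trans}}
\newcommand{\Tthree}{\mathsf{T}^{(3)}}
\newcommand{\Tfour}{\mathsf{T}^{(4)}}

\begin{document}

\title{Explicit Finite Countermodels\\ for Parameterized Verification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We give a short proof of Lisitsa's theorem that finite countermodel finding is complete relative to regular model checking. From a regular inductive invariant, given by a complete deterministic automaton with $n$ states, we write down a countermodel whose elements are the $2^{n^2}$ binary relations on these states. The proof uses no inductively defined predicates and no induction on derivations. The original statement does not require the invariant to be inductive, and in that form it is false, as we show by an example. The correction loses nothing: for length-preserving (letter-to-letter) transducers, the setting of the original encoding, a finite countermodel exists if and only if a regular inductive invariant does. For $n\ge 2$ the size $2^{n^2}$ is optimal among bounds that depend on $n$ alone. We also give a short proof of the companion theorem on monotonic abstraction for linear arrays of automata.
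\end{abstract}

\section{Introduction}

Safety of parameterized systems is undecidable, so a verification method is naturally judged by comparing the problems it solves with those solved by other methods. The finite countermodel method (FCM) translates a system into first-order axioms from which every reachable configuration can be proved reachable. A finite model of the axioms in which no bad configuration is declared reachable then certifies safety, and a general-purpose model finder can search for one.

Lisitsa \cite{L10} states two relative completeness theorems for FCM. The first compares it with monotonic abstraction on linear arrays of automata. The second, which is the main one, compares it with regular model checking (RMC). Its proof takes a finite monoid recognizing a regular invariant, adjoins automaton states to it as extra elements, and interprets four predicates as least solutions of the axioms. The check that this gives a model is largely left to the reader. To complete it one has to add the transducer states to the domain, extend the multiplication associatively to all the extra elements, and show by induction on derivations that tuples in the least solutions come from runs.

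The aim of this paper is to give a proof that needs none of these steps. We interpret letters and states alike as binary relations on the state set of an automaton for the invariant. A letter is its transition map. A transducer state is the set of pairs of automaton states reached by the input and the output of runs that lead to it. The predicate for runs then only says that a pair of maps sends one relation into another, and every axiom can be checked directly. The whole proof is in Subsection~\ref{sec:main} and relies on no other result.

The statement itself needs a correction. Theorem~2 of \cite{L10} assumes only a regular set that contains the reachable configurations and avoids the bad ones. Every safe system has such a set, namely the complement of the bad configurations, and the theorem is false in this form. The set must also be closed under transitions. We prove the theorem with this hypothesis. We also show that, for the length-preserving transducers encoded in \cite{L10}, the hypothesis is necessary, so our theorem covers every instance in which the original conclusion is true.

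Section~\ref{sec:arrays} reproves the theorem on linear arrays, which needs no correction. Section~\ref{sec:rmc}, which is independent of it, contains the main proof, the converse, the counterexample and a matching lower bound on the size of countermodels. Section~\ref{sec:rel} discusses related work and Section~\ref{sec:con} concludes.

\subsection{Preliminaries}

We use only the basic notions of first-order logic and finite automata. The interpretation of a symbol $c$ is written $[c]$, predicate symbols are set in sans serif, and axioms are universally closed. A \emph{countermodel} for $\Phi\to\Psi$ is a model of $\Phi\land\neg\Psi$. The empty word is $\epsilon$.

Maps are total. They are written to the right of their arguments and identified with their graphs. Relations are composed from left to right, so that $d(fg)=(df)g$ for maps $f$ and $g$.

\section{Parameterized linear arrays of automata}\label{sec:arrays}

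A parameterized system $\cP$ has a finite set $Q$ of local states and finitely many rules $q_1\to q_2$. A configuration is a word over $Q$. A rule rewrites $xq_1y$ into $xq_2y$, written $xq_1y\to_{\cP}xq_2y$, provided that its guard, if any, holds. A guard has the form $\forall_I J$ or $\exists_I J$ with $J\subseteq Q$ and $I\in\{L,R,LR\}$. It requires that every letter, respectively some letter, of a context belongs to $J$. The context is $x$, $y$ or $xy$ according as $I$ is $L$, $R$ or $LR$.

Write $u\preceq v$ if $u$ is a subword of $v$, not necessarily contiguous. A set $F$ of words \emph{generates} the set of all words having a subword in $F$. The initial configurations are $q_0^*$, for a fixed $q_0\in Q$. The set $B$ of bad configurations is generated by a finite set $F$.

\subsection{First-order encoding}

The encoding $\Phi_{\cP}$ of \cite{L10} has the elements of $Q$ and a further symbol $e$ as constants. Its axioms are:
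\begin{enumerate}
\item[(a)] $*$ is associative and has unit $e$;
\item[(b)] $\pIn(e)$, \ $\pIn(x)\to\pIn(x*q_0)$ \ and \ $\pIn(x)\to\pR(x)$;
\item[(c)] $\pP^J(e)$ \ and \ $\pP^J(x)\to\pP^J(x*q)$, for each guard $\forall_I J$ and each $q\in J$;
\item[(d)] $\pR(x*q_1*y)\land\gamma\to\pR(x*q_2*y)$, for each rule $q_1\to q_2$.
\end{enumerate}
In (d), $\gamma$ is absent for an unguarded rule. For the guards $\forall_L J$, $\forall_R J$ and $\forall_{LR}J$ it is, respectively, $\pP^J(x)$, $\pP^J(y)$ and their conjunction. For $\exists_L J$, $\exists_R J$ and $\exists_{LR}J$ there is one axiom for each $q\in J$, in which $\gamma$ is, respectively, $x=z*q*w$, $y=z*q*w$ and their disjunction. The sentence $\Psi_F$ is the existential closure of
\[
\bigvee_{a_1\cdots a_m\in F}\pR(x_0*a_1*x_1*\cdots*a_m*x_m).
\]

\subsection{Relative completeness}

Monotonic abstraction \cite{Mon} allows a configuration to lose letters before making a step. Its backward reachability algorithm starts from $B$ and adds predecessors for this larger relation until nothing changes, representing each set by finitely many generators. Its output $U$ is therefore finitely generated, contains $B$, and contains every $\to_{\cP}$-predecessor of each of its elements. We use only these three properties.

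\begin{theorem}[relative completeness; {\cite[Theorem 1]{L10}}]\label{th:arrays}
If the algorithm terminates with $q_0^*\cap U=\emptyset$, then $\Phi_{\cP}\land\neg\Psi_F$ has a finite model.
\end{theorem}

\begin{proof}
Let $k\ge1$ bound the lengths of the generators of $U$. Put $u\sim v$ if $u$ and $v$ have the same subwords of length at most $k$. There are finitely many classes, and $\sim$ is a congruence because the subwords of $uv$ are the products of a subword of $u$ and a subword of $v$. The class of a word determines which letters occur in it and whether it lies in $U$.

Take the monoid $Q^*/{\sim}$, with each letter denoting its class and $e$ the class of $\epsilon$. Let $\pIn$, $\pP^J$ and $\pR$ hold of the classes of words in $q_0^*$, $J^*$ and $Q^*\setminus U$, respectively. These three sets are unions of classes, so the predicates can be evaluated on arbitrary representatives.

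Axioms (a)--(c) hold, the last formula of (b) because $q_0^*\cap U=\emptyset$. The sentence $\Psi_F$ fails because $B\subseteq U$. For (d), choose words representing the variables. If $\gamma$ holds, then these words satisfy the guard; for existential guards, note that a word equivalent to $zqw$ contains $q$. Hence $xq_1y\to_{\cP}xq_2y$, and so $xq_1y\notin U$ implies $xq_2y\notin U$. \qed
\end{proof}

\section{Regular model checking}\label{sec:rmc}

An instance of RMC over a finite alphabet $\Sigma$ consists of three machines with pairwise disjoint finite state sets, also disjoint from $\Sigma$:
\begin{itemize}
\item possibly nondeterministic automata $M_i=\langle Q_i,\Sigma,\delta_i,q_{0_i},F_i\rangle$, $i=1,2$, which recognize the languages $\Init$ and $\Bad$, respectively;
\item a transducer $\tau$ with states $Q$, transitions $\delta$, initial state $q_0$ and final states $F$.
\end{itemize}
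As in the encoding of \cite{L10}, the transducer is \emph{length-preserving}, by which we mean $\delta\subseteq Q\times\Sigma\times\Sigma\times Q$. A run of $\tau$ is labelled by a pair of words, its input and its output. The relation $r_\tau$ consists of the labels of runs from $q_0$ to $F$. The instance is \emph{safe} if $r_\tau^*(\Init)\cap\Bad=\emptyset$.

An \emph{inductive invariant} is a set $\cR\subseteq\Sigma^*$ such that
\[
\Init\subseteq\cR,\qquad \cR\cap\Bad=\emptyset,\qquad r_\tau(\cR)\subseteq\cR .
\]
A regular inductive invariant is the standard certificate of safety in RMC \cite{CHLR,NJ}. For a safe instance, $r_\tau^*(\Init)$ is one whenever it is regular. More generally, a forward iteration from $\Init$, with or without acceleration or widening, yields one when it reaches a regular set that is closed under $r_\tau$ and avoids $\Bad$. A successful backward iteration yields the complement of one.

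\subsection{From regular model checking to first-order disproving}

The encoding of \cite{L10} has a binary function symbol $*$, a constant $e$, and a constant for each element of $\Sigma\cup Q_1\cup Q_2\cup Q$. The set $\Phi$ consists of the following clauses, with their original numbering.
\begin{enumerate}
\item $(x*y)*z=x*(y*z)$
\item $\Tthree(q,e,q)$ for $q\in Q_1\cup Q_2$
\item $\Tthree(q,a,q')$ for $(q,a,q')\in\delta_1\cup\delta_2$
\item $\Tthree(x,y,z)\land\Tthree(z,v,w)\to\Tthree(x,y*v,w)$
\item $\bigl(\bigvee_{q\in F_1}\Tthree(q_{0_1},x,q)\bigr)\to\pInit(x)$
\item $\bigl(\bigvee_{q\in F_2}\Tthree(q_{0_2},x,q)\bigr)\to\pBad(x)$
\item $\Tfour(x,e,e,x)$
\item $\Tfour(q,a,b,q')$ for $(q,a,b,q')\in\delta$
\item $\Tfour(x,y,z,v)\land\Tfour(v,y',z',w)\to\Tfour(x,y*y',z*z',w)$
\item $\pTrans(x,y)\leftrightarrow\bigvee_{q\in F}\Tfour(q_0,x,y,q)$
\item $\pInit(x)\to\pR(x)$
\item $\pR(x)\land\pTrans(x,y)\to\pR(y)$
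\end{enumerate}
Let $\Psi$ be $\exists x\,(\pR(x)\land\pBad(x))$. FCM succeeds on the instance if $\Phi\to\Psi$ has a finite countermodel.

\subsection{Relative completeness with respect to RMC}\label{sec:main}

\begin{theorem}[relative completeness]\label{th:main}
If there is a regular inductive invariant $\cR$, then $\Phi\to\Psi$ has a finite countermodel. If a complete deterministic automaton with $n$ states recognizes $\cR$, then there is a countermodel with $2^{n^2}$ elements.
\end{theorem}

\begin{proof}
Let the automaton for $\cR$ have state set $D$, initial state $s$ and accepting set $G$, and let $\hat w\colon D\to D$ be the transition map of a word $w$. Regard $M_1$ and $M_2$ as transducers that copy their input. For a state $q$ of $M_1$, $M_2$ or $\tau$, let $L_q$ be the set of labels $(u,v)$ of runs from the initial state of that machine to $q$.

The domain is the set of all binary relations on $D$, and:
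\begin{itemize}
\item $[*]$ is composition, $[e]$ is the identity, and $[a]=\hat a$ for $a\in\Sigma$;
\item $[q]=\{(s\hat u,s\hat v)\mid (u,v)\in L_q\}$ for each state $q$;
\item $\Tfour(X,f,g,Y)$ holds if $f,g$ are maps and $(cf,dg)\in Y$ for all $(c,d)\in X$;
\item $\Tthree(X,f,Y)$ means $\Tfour(X,f,f,Y)$, and $\pTrans$ is defined by clause 10;
\item $\pR$ and $\pInit$ hold of the maps $f$ with $sf\in G$, and $\pBad$ of all other elements.
\end{itemize}
Clauses 1, 10, 11 and $\neg\Psi$ are immediate.

\emph{Clauses 2, 4, 7, 9.} The pair of identity maps sends $X$ into $X$. If $(f,g)$ sends $X$ into $Y$ and $(f',g')$ sends $Y$ into $Z$, then $(ff',gg')$ sends $X$ into $Z$.

\emph{Clauses 3, 8.} For a transition $(q,a,b,q')$, if $(u,v)\in L_q$ then $(ua,vb)\in L_{q'}$. So $(\hat a,\hat b)$ sends $[q]$ into $[q']$.

\emph{Clauses 5, 6, 12.} Suppose $\Tfour([p],f,g,[q])$, where $p$ is the initial state and $q$ a final state of one machine. Since $(s,s)\in[p]$, we have $(sf,sg)=(s\hat u,s\hat v)$ for some $(u,v)\in L_q$. Thus $\pR(f)$ holds iff $u\in\cR$, and $\pR(g)$ holds iff $v\in\cR$. For $M_1$ we have $u\in\Init\subseteq\cR$, so $\pInit(f)$. For $M_2$ we have $u\in\Bad$, hence $u\notin\cR$, so $\pBad(f)$. For $\tau$ we have $(u,v)\in r_\tau$, so $\pR(f)$ implies $\pR(g)$. \qed
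\end{proof}

The proof does not use length preservation. It applies unchanged to transducers with $\epsilon$-labels, if these are translated by $e$ in clause 8.

\subsection{The invariant must be inductive}\label{sec:converse}

This subsection and the next show that Theorem~\ref{th:main} cannot be strengthened. They play no part in its proof.

\begin{proposition}[converse]\label{prop:converse}
Let $\tau$ be length-preserving. If $\Phi\to\Psi$ has a finite countermodel, then there is a regular inductive invariant.
\end{proposition}

\begin{proof}
Let $\gM$ be a finite countermodel. Let $t_\epsilon=e$, and for $w\ne\epsilon$ let $t_w$ be the product of the letters of $w$, bracketed to the left. Put $\cR=\{w\mid\gM\models\pR(t_w)\}$. This set is regular, since an automaton whose states are the elements of $\gM$ and a fresh initial state can compute the value of $t_w$ while reading $w$.

By induction on the length of a run, clauses 2--4 give $\Tthree(q,t_w,q')$ for each run of $M_1$ or $M_2$ from $q$ to $q'$ on $w$. Likewise, clauses 7--9 give $\Tfour(q,t_u,t_v,q')$ for each run of $\tau$ from $q$ to $q'$ labelled $(u,v)$; here we use that every transition carries one letter on each side. Now clauses 5 and 11 give $\Init\subseteq\cR$, clause 6 and $\neg\Psi$ give $\cR\cap\Bad=\emptyset$, and clauses 10 and 12 give $r_\tau(\cR)\subseteq\cR$. \qed
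\end{proof}

\begin{corollary}\label{cor:iff}
For length-preserving $\tau$, a finite countermodel for $\Phi\to\Psi$ exists if and only if a regular inductive invariant exists.
\end{corollary}

The next proposition refutes Theorem~2 of \cite{L10} as printed.

\begin{proposition}[counterexample]\label{prop:counter}
There is an instance with a length-preserving transducer for which some regular set contains $r_\tau^*(\Init)$ and is disjoint from $\Bad$, but $\Phi\to\Psi$ has no finite countermodel.
\end{proposition}

\begin{proof}
Let $\Sigma=\{a,b,c\}$ and $\Init=(ab)^*$, and let $\Bad$ consist of the words that contain an $a$ but no $b$. A step overwrites one $a$ and one $b$, in any positions, by $c$. A length-preserving transducer with four states does this by recording which of the two letters it has overwritten. Every reachable word has equally many $a$'s and $b$'s, so the regular set $\Sigma^*\setminus\Bad$ contains $r_\tau^*(\Init)$.

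Suppose there is a finite countermodel. By Proposition~\ref{prop:converse} there is a regular inductive invariant $\cR$. Choose $k<l$ such that $(ac)^k$ and $(ac)^l$ lead to the same state of a complete deterministic automaton for $\cR$. The word $(ac)^k(cb)^k$ is reachable from $(ab)^{2k}$, so it lies in $\cR$. Hence $(ac)^l(cb)^k\in\cR$. From this word, $k$ steps remove every $b$ and leave $l-k>0$ occurrences of $a$. The result lies in $\cR\cap\Bad$, a contradiction. \qed
\end{proof}

\subsection{The size of countermodels}

The domain in Theorem~\ref{th:main} does not depend on the sizes of $M_1$, $M_2$ and $\tau$. No smaller domain has this property.

\begin{proposition}[optimality]\label{prop:lower}
For every $n\ge2$ there is an instance with a length-preserving transducer that has an inductive invariant recognized by a complete deterministic automaton with $n$ states, and for which every countermodel for $\Phi\to\Psi$ has at least $2^{n^2}$ elements.
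\end{proposition}

\begin{proof}
Let $D=\{1,\dots,n\}$ and let $\Sigma$ be the set of all maps $D\to D$. Let $\cR$ consist of the words whose composite map fixes $1$. It is recognized by an automaton with state set $D$. Put $\Init=\cR$ and $\Bad=\Sigma^*\setminus\cR$.

Let $a_i$ be the constant map with value $i$. Let $b_k$ send $k$ to $1$ and all other points to $2$. Let $c_l$ send $l$ to $2$ and all other points to $1$. Then
\[
a_ib_k\in\cR\iff i=k,\qquad a_jc_l\in\cR\iff j\ne l .
\]
The transducer has an initial state $q_0$, a final state $q_f$, and a state $q_X$ for each $X\subseteq D\times D$. Its transitions are
\[
(q_0,a_i,a_j,q_X)\ \text{ for }(i,j)\in X,\qquad (q_X,b_k,c_l,q_f)\ \text{ for }(k,l)\notin X .
\]
Every accepted pair has the form $(a_ib_k,a_jc_l)$ with $(i,j)\ne(k,l)$. If its input is in $\cR$, then $i=k$, so $j\ne l$ and its output is in $\cR$. Thus $\cR$ is an inductive invariant.

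Suppose that $[q_X]=[q_Y]$ in a countermodel, with $X\ne Y$, say $(i,j)\in X\setminus Y$. Clause 8 gives $\Tfour(q_0,a_i,a_j,q_X)$ and $\Tfour(q_Y,b_i,c_j,q_f)$, so clauses 9 and 10 give $\pTrans(a_i*b_i,\,a_j*c_j)$. Since $a_ib_i\in\Init$ and $a_jc_j\in\Bad$, clauses 3--6 and 11 give $\pR(a_i*b_i)$ and $\pBad(a_j*c_j)$. Clause 12 now contradicts $\neg\Psi$. Hence the $2^{n^2}$ constants $q_X$ denote distinct elements. \qed
\end{proof}

The alphabet and the transducer in this example grow with $n$. For a particular instance much smaller countermodels may exist.

\section{Related work}\label{sec:rel}

Verification by disproving first-order formulae comes from the analysis of security protocols, notably in the work of Weidenbach \cite{Weid}, Selinger \cite{Sel} and Goubault-Larrecq \cite{GL}. The closest work to ours is \cite{L10}. Both encodings and both completeness claims come from there, as does the idea of letting letters act through a finite monoid that recognizes the invariant. Its argument for RMC can be completed as described in the Introduction, once the invariant is assumed to be inductive. The version for trees \cite{L11} builds its domain from automaton states and again defines the predicates inductively; we do not treat trees here. Our proof differs from both in giving the state constants a meaning inside the monoid, so that the run predicates have an explicit definition which does not mention the machines.

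The ingredients of that definition are familiar. The formula $\Tfour(X,f,g,Y)$ is a Hoare triple \cite{Hoare} in the relational form of Benton \cite{Benton}, and clauses 7 and 9 become the rules for the empty statement and for sequential composition. The sets $[q]$ list the reachable states of the product of a transducer with two copies of an automaton. This product is the usual way to test whether a regular set is inductive, a test on which invariant-based RMC relies \cite{NJ,CHLR}. The congruence in the proof of Theorem~\ref{th:arrays} is Simon's \cite{Simon}.

Proposition~\ref{prop:converse} is an instance of the well-known passage from finite models to automata, used for example by Goubault-Larrecq \cite{GL} and by Kostyukov, Mordvinov and Fedyukovich \cite{KMF}. Its induction on runs is the adequacy argument of \cite{L10}. It is also known that a safe system may have only non-regular inductive invariants; see the discussion in \cite{CHLR}. Proposition~\ref{prop:counter} applies this phenomenon, by a standard pumping argument, to the statement in \cite{L10}.

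\section{Conclusion}\label{sec:con}

A regular inductive invariant gives a finite countermodel directly, as the monoid of binary relations on the states of its automaton. This proves the relative completeness of FCM with respect to RMC, with a size bound that is optimal in terms of that automaton alone. For length-preserving transducers, FCM with the encoding of \cite{L10} proves safety of exactly those instances that have a regular inductive invariant. A regular set that merely separates the reachable configurations from the bad ones is not enough.

\begin{thebibliography}{99}

\bibitem{Mon} P.\,A.~Abdulla, G.~Delzanno, N.~Ben Henda, A.~Rezine.
Monotonic abstraction: on efficient verification of parameterized systems.
\emph{Int. J. Found. Comput. Sci.} 20(5):779--801, 2009.

\bibitem{Benton} N.~Benton.
Simple relational correctness proofs for static analyses and program transformations.
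In \emph{POPL 2004}, pp.~14--25.

\bibitem{CHLR} Y.-F.~Chen, C.-D.~Hong, A.\,W.~Lin, P.~R\"ummer.
Learning to prove safety over parameterised concurrent systems.
In \emph{FMCAD 2017}. Full version: arXiv:1709.07139.

\bibitem{GL} J.~Goubault-Larrecq.
Towards producing formally checkable security proofs, automatically.
In \emph{CSF 2008}, pp.~224--238.

\bibitem{Hoare} C.\,A.\,R.~Hoare.
An axiomatic basis for computer programming.
\emph{Commun. ACM} 12(10):576--580, 1969.

\bibitem{KMF} Y.~Kostyukov, D.~Mordvinov, G.~Fedyukovich.
Beyond the elementary representations of program invariants over algebraic data types.
In \emph{PLDI 2021}. Extended version: arXiv:2104.04463.

\bibitem{L10} A.~Lisitsa.
Finite model finding for parameterized verification.
arXiv:1011.0447, 2010.

\bibitem{L11} A.~Lisitsa.
Finite countermodels for safety verification of parameterized tree systems.
arXiv:1107.5142, 2011.

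\bibitem{NJ} D.~Neider, N.~Jansen.
Regular model checking using solver technologies and automata learning.
In \emph{NASA Formal Methods 2013}, pp.~16--31.

\bibitem{Sel} P.~Selinger.
Models for an adversary-centric protocol logic.
\emph{Electr. Notes Theor. Comput. Sci.} 55(1), 2001.

\bibitem{Simon} I.~Simon.
Piecewise testable events.
In \emph{Automata Theory and Formal Languages}, LNCS 33, pp.~214--222, 1975.

\bibitem{Weid} C.~Weidenbach.
Towards an automatic analysis of security protocols in first-order logic.
In \emph{CADE-16}, LNAI 1632, pp.~314--328, 1999.

\end{thebibliography}

\end{document}
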